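# Optimal Composition of Quantum Gaussian Differential Privacy via Dominating Observables

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight privacy accounting rests on the fact that dominating pairs of distributions compose. For example, $k$ mechanisms with $\mu$-Gaussian differential privacy ($\mu$-GDP) are together $\mu\sqrt k$-GDP. We determine what replaces this rule when mechanisms release quantum states, which the analyst may store and measure jointly. The optimal GDP parameter of the composition is

$$\Theta\Big(\mu\sqrt{k\,\big(1+\ln_+\min\{k,1/\mu\}\big)}\Big).$$

The upper bound allows adaptive queries in superposition, and the lower bound needs no adaptivity. Our main tool converts a dominating pair into a *dominating observable*, whose outcomes multiply like classical likelihood ratios. It also gives Rényi bounds for all dominating pairs with Gaussian tails and for subsampled mechanisms. Finally, we separate classical from quantum queries. At $\mu=1/\sqrt k$, the former retain an $(\epsilon,\delta)$ guarantee independent of $k$, while the latter can distinguish neighboring datasets almost perfectly.

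## 1 Introduction

Differential privacy (DP) [Dwork et al., 2006] is useful in machine learning because it composes: the privacy of a training run follows from the privacy of its steps. The best accountants describe each step by its whole privacy profile. Zhu, Dong and Wang [2021] put this practice on a general footing. They bound each step by a *dominating pair* of distributions, prove that these pairs multiply under adaptive composition, and track the product through the characteristic function of its privacy loss.

DP also applies to quantum algorithms, where it must hold for every measurement of the output [Zhou and Ying, 2017; Hirche et al., 2023]. Privacy profiles and dominating pairs still make sense there. But no privacy loss random variable exists before a measurement is chosen, and the analyst may measure all outputs jointly. Alabi and Nuradha [2026] identify this as the basic obstacle to quantum composition theorems.

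We ask how much of profile-based accounting survives. For the Gaussian pair, which is the central limit of classical composition [Dong et al., 2022], we answer the question up to constants.

| Setting | GDP parameter after $k$ rounds | Rényi cost per round, order $p$ | Guarantee at $\mu=1/\sqrt k$ |
|---|---|---|---|
| Classical mechanisms (known) | $\mu\sqrt k$ | $p\mu^2/2$ | $\epsilon=O(\sqrt L)$ |
| Quantum outputs, classical queries | $\Theta(\mu\sqrt{k\Lambda})$ | $\Theta(p\mu^2\ln p)$ | $\epsilon=O(\sqrt{L\ln L})$ |
| Quantum outputs, quantum queries | $\Theta(\mu\sqrt{k\Lambda})$ | $\Theta(p\mu^2\ln\frac1\mu)$ | none as $k\to\infty$ |

*Table 1. Worst-case composition of $\mu$-GDP mechanisms. Here $\Lambda=1+\ln_+\min\{k,1/\mu\}$ and $L=\ln(1/\delta)\ge3$. The Rényi column is for small $\mu$ and even $p\le\mu^{-1/2}$.*

We make four contributions.

1. We construct dominating observables from a privacy profile alone. They reduce an adaptive quantum interaction to a product of classical random variables (Theorem 4 and Lemma 5).
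2. We determine the composition law of quantum GDP, up to absolute constants, for all $k$ and $\mu$ (Theorem 6).
3. For classical queries, we express the Rényi cost of any profile with Gaussian tails as a sum over the scales of its tail. We also prove amplification by sampling (Theorems 7 and 8).
4. We show that queries in superposition break the privacy central limit theorem (Theorem 9 and Corollary 10).

**Related work:** Hirche et al. [2023] and Nuradha et al. [2024] give basic composition rules for quantum $(\epsilon,\delta)$-DP. Nuradha et al. [2026] study such rules through super-multiplicativity of the noncommutative minimum. Alabi and Nuradha [2026] prove advanced composition for pure DP against all measurements, and for approximate DP against local measurements. They also give an accountant that takes a bound on an operator moment as its input. Our input is the operational privacy profile. We know of no earlier composition theorem for quantum GDP with sublinear dependence on $k$.

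Hirche and Tomamichel [2024] show that the Rényi divergences obtained by integrating the quantum profile are not additive. This already indicates that the composition theorem for dominating pairs cannot carry over exactly. We determine the size of the failure.

Several tools are borrowed:

- The matrix representation of channels is the Radon–Nikodym theorem for quantum operations [Raginsky, 2003].
- The semidefinite program in Appendix A is of the kind used by Watrous [2009].
- The smallest $p$-th moment of a dominating observable is the quantity behind the $\#$-Rényi divergence of Fawzi and Fawzi [2021]. The Rényi part of Theorem 4 is a form of their chain rule.
- Truncation by nested projections is familiar from noncommutative probability [Cuculescu, 1971].
- The example in Appendix C.3 is the dephasing model of quantum metrology [Demkowicz-Dobrzański et al., 2012].

## 2 Notations and preliminary

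**Symbols and notations.** Hilbert spaces are finite-dimensional, and no bound depends on the dimension. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\ln_+=\max\{\ln,0\}$, $\Phi$ for the standard normal CDF, $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_p$ for the Schatten norm. CP means completely positive. The neighboring relation $D\simeq D'$ is symmetric. The classical Rényi divergence of order $p$ is $\mathcal D_p$.

**Quantum mechanisms.** The hockey-stick divergence of two states is $H_\alpha(\rho\|\sigma)=\operatorname{Tr}(\rho-\alpha\sigma)_+$. It equals the largest classical hockey-stick divergence that a measurement can produce.

**Definition 1.** A quantum mechanism assigns to each dataset $D$ a channel $\mathcal M_D$ from a query register to an output register. Its *privacy profile* is

$$\delta_{\mathcal M}(\epsilon)=\sup_{D\simeq D'}\ \sup_\omega\ H_{e^\epsilon}\big((\mathrm{id}\otimes\mathcal M_D)(\omega)\,\big\|\,(\mathrm{id}\otimes\mathcal M_{D'})(\omega)\big),$$

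where $\omega$ ranges over joint states of a reference system and the query. A classical pair $(P,Q)$ *dominates* $\mathcal M$ if $\delta_{\mathcal M}(\epsilon)\le H_{e^\epsilon}(P\|Q)$ for all $\epsilon$. The mechanism is $\mu$-GDP if $(N(\mu,1),N(0,1))$ dominates it.

By symmetry, it suffices to check $\epsilon\ge0$ for GDP. The Gaussian profile is

$$\delta_\mu(\epsilon)=\mathbb E\big(1-e^{\epsilon-\mu^2/2-\mu g}\big)_+,\qquad g\sim N(0,1).$$

**Definition 2 (Composition).** An analyst holds a quantum memory. In each of $k$ rounds, it applies an operation with finitely many classical outcomes, selects a mechanism based on the outcomes so far, submits part of its memory as the query, and stores the output. Each mechanism runs with fresh ancillas. A final measurement produces a classical output $o$, with law $P$ under $D$ and $Q$ under $D'$.

This is composition with *quantum queries*. We speak of *classical queries* when all query registers are trivial, so that each selected mechanism releases a state. Quantum datasets are covered as long as each round uses a fresh copy.

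**Standard facts.** We use three published results.

- **(F1)** A mechanism with classical output is $\mu$-GDP if and only if $\Phi^{-1}(P(S))\le\Phi^{-1}(Q(S))+\mu$ for all neighbors and all events $S$. In that case $\mathcal D_p(P\|Q)\le p\mu^2/2$ for all $p>1$ [Dong et al., 2022].
- **(F2)** For $p>1$, let $\widetilde Q_p(\rho\|\sigma)=\operatorname{Tr}\big(\sigma^{\frac{1-p}{2p}}\rho\,\sigma^{\frac{1-p}{2p}}\big)^p$. This quantity multiplies over tensor products, adds over direct sums, and does not increase under channels [Frank and Lieb, 2013]. The largest $\mathcal D_p$ obtainable by measuring $k$ copies, divided by $k$, tends to $\ln\widetilde Q_p/(p-1)$ [Mosonyi and Ogawa, 2015].
- **(F3)** For $A,B\ge0$ and $p\ge1$, we have $\operatorname{Tr}(A^{1/2}BA^{1/2})^p\le\operatorname{Tr}A^pB^p$ [Araki, 1990].

## 3 Motivation of our research

**The limits of a single $(\epsilon,\delta)$ point.** One could try to summarize each $\mu$-GDP step by one pair $(\epsilon_0,\delta_0)$. To end with a given $\delta$ requires $\delta_0\le\delta$, and hence $\epsilon_0\ge(1-o(1))\mu\sqrt{2\ln(1/\delta)}$. For fixed $k$ and $\delta\to0$, even the optimal classical theorem [Kairouz et al., 2015] then returns $\epsilon=(1-o(1))k\epsilon_0$. This is the tail of $k\mu$-GDP. A sublinear bound must use many points of the profile at once.

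**Trouble with conditioning.** The classical proof for dominating pairs conditions on one output and absorbs its likelihood ratio into the threshold $\alpha$. A joint measurement allows no such conditioning.

The operator $R=\sigma^{-1/2}\rho\,\sigma^{-1/2}$ resembles a likelihood ratio, but the profile does not directly control its law. Take

$$\sigma=\begin{pmatrix}1-s&0\\0&s\end{pmatrix},\qquad R=\begin{pmatrix}1&r\\r&1\end{pmatrix}.$$

Measuring $R$ in the state $\sigma$ gives $1\pm r$ with equal probabilities. Yet the trace distance between $\rho$ and $\sigma$ is at most $r\sqrt s$.

**Where the logarithm comes from.** The following is intuition only. If $s=e^{-x}$, a Gaussian profile permits $r$ of order $\mu\sqrt x$. Joint measurements on many copies extract a variance of order $r^2/x\approx\mu^2$ per copy from this coherence, whatever the value of $x$. A single mechanism can hide one such coherence at each scale $x=1,2,4,\dots$, and the contributions add.

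**Summary.** We need an observable that bounds $R$ from above and whose law is controlled by the profile at all scales.

## 4 Main results

### 4.1 Dominating observables and their composition

Fix $D\simeq D'$ and write $\mathcal M=\mathcal M_D$, $\mathcal N=\mathcal M_{D'}$. For upper bounds we may assume that both channels have positive definite Choi matrices. Indeed, slightly depolarizing the output does not increase the profile, and all our conclusions survive as the added noise tends to zero.

Then $\mathcal N$ has Kraus operators $B_1,\dots,B_d$ that form a basis of the linear maps from queries to outputs. For a Hermitian $d\times d$ matrix $A$, put

$$\mathcal N_A(\omega)=\sum_{u,v}A_{uv}\,B_u\,\omega\,B_v^*.$$

The Choi matrix of $\mathcal N_A$ is $BAB^*$, where $B$ is the invertible matrix whose columns are the vectorized $B_u$. So every Hermitian-preserving map is $\mathcal N_A$ for a unique $A$, and it is CP exactly when $A\ge0$. Define $R>0$ by $\mathcal M=\mathcal N_R$.

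Each query state $\omega$ determines a density matrix $\tau_\omega$ with $\operatorname{Tr}\mathcal N_A(\omega)=\operatorname{Tr}\tau_\omega A$. Write

$$\overline{\mathbb E}[A]=\max_\omega\operatorname{Tr}\tau_\omega A .$$

Since $\mathcal M$ preserves the trace, $\operatorname{Tr}\tau_\omega R=1$ for all $\omega$. For a pair of states $(\rho,\sigma)$, we may take $\mathcal N_A=\sigma^{1/2}A\sigma^{1/2}$ and $\tau=\sigma$.

**Definition 3.** A *dominating observable* is a Hermitian matrix $T\ge R$, together with an eigenbasis in which it is measured.

**Theorem 4 (Adaptive composition).** Give each mechanism in a composition a dominating observable. The output $o\sim Q$ can be coupled with random variables $t_1,\dots,t_k\ge0$ so that:

1. given the past and the mechanism selected in round $i$, the variable $t_i$ is the result of measuring that mechanism's observable in some state $\tau_\omega$;
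2. $P(S)\le\mathbb E[t_1\cdots t_k\mathbf 1\{o\in S\}]$ for every event $S$.

Consequently, $H_\alpha(P\|Q)\le\mathbb E(t_1\cdots t_k-\alpha)_+$. If all observables satisfy $\overline{\mathbb E}[T^p]\le A$ for some $p>1$, then $(p-1)\mathcal D_p(P\|Q)\le k\ln A$.

For a fixed sequence of released states, the $t_i$ are independent, and the functions $\theta\mapsto\operatorname{Tr}\sigma T^{1+\mathrm i\theta}$ multiply. For commuting states and $T=R$, these are the $\phi$-functions of Zhu, Dong and Wang.

The next lemma builds $T$ from a profile.

**Lemma 5 (From profiles to observables).** Let $x_j=2^jx_0$ with $x_0\ge1$, and let $\kappa>0$. Suppose that $\epsilon_j\ge0$ and $\delta_{\mathcal M}(\epsilon_j)\le\frac\kappa2e^{-3x_j}$ for all $j\ge0$. Put $r_j=e^{\epsilon_j}-1+\kappa$.

There are orthogonal projections $E_0,E_1,\dots$ summing to $I$ such that, with $\Pi_j=E_0+\dots+E_j$ and $K_j=\Pi_j(R-I)\Pi_j$,

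$$\|K_j\|\le r_j\quad(j\ge0),\qquad\overline{\mathbb E}[E_j]\le e^{-x_j}\quad(j\ge1).$$

Moreover, for any $b\ge0$ and any $\eta_j>0$ with $a:=\sum_{j>b}r_j^2/\eta_j<\infty$, the matrix

$$T=(1+a)I+K_b+\sum_{j>b}\eta_jE_j\tag{1}$$

is a dominating observable, and for every $\omega$,

$$|\operatorname{Tr}\tau_\omega K_b|\le2\sum_{j>b}r_je^{-x_j/2}.\tag{2}$$

In (1), the coherence at scale $j$ is replaced by a deterministic loss $r_j^2/\eta_j$ and a rare loss $\eta_j$.

### 4.2 The composition law of Gaussian DP

Let $\mu^\star(k,\mu)$ be the smallest number such that every $k$-fold composition of $\mu$-GDP mechanisms, with quantum queries, is $\mu^\star(k,\mu)$-GDP.

**Theorem 6.** For all $k\ge1$ and $\mu>0$, with $\Lambda=1+\ln_+\min\{k,1/\mu\}$,

$$c\,\mu\sqrt{k\Lambda}\ \le\ \mu^\star(k,\mu)\ \le\ C\,\mu\sqrt{k\Lambda}.$$

The lower bound already holds for $k$ independent copies of one released state.

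In particular, no constant inflation of $\mu$ makes the classical composition rule valid for quantum outputs.

### 4.3 Rényi accounting and subsampling

The *Rényi cost* $\varrho_p$ of a class of mechanisms is the supremum of $\mathcal D_p(P\|Q)/k$ over all $k$ and all $k$-fold compositions from the class.

Let $\delta(\cdot)\le\delta_\mu(\cdot)$ be a continuous, nonincreasing, nonnegative function on $[0,\infty)$, with $\mu\le1/2$. The profile of any dominating pair that is itself $\mu$-GDP is an example. Define

$$\epsilon_j=\min\Big\{\epsilon\ge\mu:\ \delta(\epsilon)\le\tfrac\mu2e^{-3\cdot2^j}\Big\},\qquad S_p=\sum_{j\ge0:\ 2^j\le p}\frac{\epsilon_j^2}{2^j}.\tag{3}$$

**Theorem 7 (Classical queries).** Consider the mechanisms with profile at most $\delta(\cdot)$, under classical queries. For every even $p$ with $2\le p\le1/\mu$,

$$\varrho_p\le C\,p\,S_p .$$

If also $p^2S_p\le1$, then $\varrho_p\ge c\,p\,(S_p-2\mu^2)$.

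For $\delta=\delta_\mu$, all sufficiently small $\mu$, and even $2\le p\le\mu^{-1/2}$, we have $\varrho_p=\Theta(p\mu^2\ln p)$.

Each term of $S_p$ is at most $9\mu^2$, and classical mechanisms cost at most $p\mu^2/2$ however many terms are large. Quantum mechanisms pay for the sum. If the profile vanishes at some $\epsilon=O(\mu)$, as in pure DP, then $S_p=O(\mu^2)$ and no logarithm appears.

We also obtain a quantum counterpart of the moments accountant bound for private SGD [Abadi et al., 2016].

**Theorem 8 (Amplification by sampling).** Use add/remove neighbors and classical queries. Suppose each round applies a $\mu$-GDP mechanism to a fresh Poisson sample of rate $\gamma\in(0,1]$. For every even $p$ with $2\le p\le\min\{\mu^{-2},(\gamma\mu)^{-1}\}$,

$$\varrho_p\le C\,\gamma^2\mu^2\,p\ln p .$$

Quantum queries cost more at low orders.

**Theorem 9 (Quantum queries).** For $\mu$-GDP mechanisms with quantum queries, and all $p\ge2$,

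$$\varrho_p\le Cp\mu^2\big(1+\ln_+\tfrac1\mu\big).$$

For all sufficiently small $\mu$ and even $2\le p\le\mu^{-1/2}$, we also have $\varrho_p\ge cp\mu^2\ln\frac1\mu$.

**Corollary 10 (Separation).** Compose $k$ mechanisms, each $k^{-1/2}$-GDP.

1. With classical queries, the result is $(C\sqrt{L\ln L},\,e^{-L})$-DP for all $L\ge3$ and all $k$.
2. With quantum queries, for all large $k$, there is a one-qubit mechanism and an analyst for which $\mathrm{TV}(P,Q)\ge1-k^{-c}$.

## 5 Conclusion

Accounting by dominating pairs extends to quantum mechanisms once the privacy loss random variable is replaced by a dominating observable. For Gaussian DP the price is a factor $\Theta(\sqrt\Lambda)$, and it cannot be avoided. Two questions remain.

- Our constants are large and not optimized. What is the leading constant in Theorem 6?
- Lemma 5 applies to every profile that tends to zero, but our matching bounds assume Gaussian tails. What is the optimal law for heavier tails, including subsampling under quantum queries?

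## A Omitted proofs for dominating observables

### A.1 Proof of Theorem 4

Write $T=\sum_ut(u)F_u$ in the chosen eigenbasis, with rank-one projections $F_u$. The maps $\mathcal N_{F_u}$ are CP and sum to $\mathcal N$, so they form an instrument.

Run the interaction on $D'$ with these instruments. Record $t_i=t(u)$ in round $i$, hidden from the analyst. The output still has law $Q$. Given the past, the query is in some state $\omega$, and $u$ occurs with probability $\operatorname{Tr}\tau_\omega F_u$. This proves the first claim.

The probability $P(S)$ is a sum, over the analyst's classical outcomes, of traces of compositions of CP maps applied to the initial state. Replace each $\mathcal M$ in this expression by $\mathcal N_T=\sum_ut(u)\mathcal N_{F_u}$. The value cannot decrease, because $\mathcal N_T-\mathcal M=\mathcal N_{T-R}$ is CP. The new value is $\mathbb E[t_1\cdots t_k\mathbf 1\{o\in S\}]$, which proves the second claim.

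Thus $P(o)\le Q(o)\,\mathbb E[t_1\cdots t_k\mid o]$. Both consequences follow from Jensen's inequality. For the Rényi bound we also use $\mathbb E(t_1\cdots t_k)^p\le A^k$, which follows by conditioning on one round at a time. ∎

### A.2 Proof of Lemma 5

**From the profile to operator inequalities.** Let $J$ be the Choi matrix of $\mathcal M-e^\epsilon\mathcal N$. Semidefinite duality gives

$$\max\{\operatorname{Tr}JY:\ 0\le Y\le\omega\otimes I,\ \omega\text{ a state}\}=\min\{\|\operatorname{Tr}_{\rm out}Z\|:\ Z\ge J,\ Z\ge0\}.$$

The minimum is attained because the left program is strictly feasible.

A feasible $Y$ has the form $(\sqrt\omega\otimes I)F(\sqrt\omega\otimes I)$ with $0\le F\le I$. The matrix $(\sqrt\omega\otimes I)J(\sqrt\omega\otimes I)$ is the image of a pure state under $\mathrm{id}\otimes(\mathcal M-e^\epsilon\mathcal N)$. So the common value is at most $\delta_{\mathcal M}(\epsilon)$.

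An optimal $Z$ is the Choi matrix of some $\mathcal N_W$ with

$$W\ge0,\qquad R\le e^\epsilon I+W,\qquad\overline{\mathbb E}[W]\le\delta_{\mathcal M}(\epsilon).$$

Applying the same argument to $\mathcal N-e^\epsilon\mathcal M$ gives $I\le e^\epsilon R+W'$, with the same bounds on $W'$. Take $\epsilon=\epsilon_j$ and $W_j=W+W'$. Since $1-e^{-\epsilon}\le e^\epsilon-1$,

$$\pm(R-I)\le(e^{\epsilon_j}-1)I+W_j,\qquad\overline{\mathbb E}[W_j]\le\kappa e^{-3x_j}.$$

**The projections.** Let $G=\kappa^{-1}\sum_je^{2x_j}W_j$. Every partial sum has $\overline{\mathbb E}$ at most $\sum_je^{-x_j}<1$. The series converges, since $\tau_\omega$ is positive definite when $\omega$ is.

Let $\Pi_j$ be the spectral projection of $G$ onto $[0,e^{2x_j}]$. Set $E_0=\Pi_0$ and $E_j=\Pi_j-\Pi_{j-1}$. Then

$$\Pi_jW_j\Pi_j\le\kappa e^{-2x_j}\Pi_jG\Pi_j\le\kappa I,$$

so $\|K_j\|\le r_j$. Also $E_j\le e^{-2x_{j-1}}G=e^{-x_j}G$, which bounds $\overline{\mathbb E}[E_j]$.

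**The observable.** Put

$$\Delta_j=K_j-K_{j-1}=E_jK_j+\Pi_{j-1}K_jE_j.\tag{4}$$

Since $\Pi_j=I$ for large $j$, we have $R-I=K_b+\sum_{j>b}\Delta_j$. For any density matrix $\tau$, Cauchy–Schwarz gives

$$|\operatorname{Tr}\tau\Delta_j|\le2r_j\sqrt{\operatorname{Tr}\tau E_j}\le\frac{r_j^2}{\eta_j}+\eta_j\operatorname{Tr}\tau E_j .$$

Summing over $j>b$ proves $R\le T$. The first of these inequalities, together with $\operatorname{Tr}\tau_\omega(R-I)=0$, proves (2). ∎

## B Proofs of the upper bounds

### B.1 Choice of parameters

We need two estimates on the Gaussian profile:

$$\delta_\mu(3\mu\sqrt x)\le\tfrac\mu2e^{-3x}\quad\big(x\ge\max\{1,\mu^2\}\big),\qquad\delta_\mu(\epsilon)\ge\tfrac\mu2\,\Phi(-\epsilon/\mu-1)\quad(\mu\le1).\tag{5}$$

For the first, put $u=3\sqrt x-\mu/2\ge2.5\sqrt x$. The profile is at most $\mu\,\mathbb E(g-u)_+\le\mu e^{-u^2/2}/\sqrt{2\pi}$. For the second, restrict the expectation to $g\ge\epsilon/\mu+1$.

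Set $x_j=2^j\max\{1,\mu^2\}$. For a $\mu$-GDP mechanism, apply Lemma 5 with $\kappa=\mu$ and $\epsilon_j=3\mu\sqrt{x_j}$. In the setting of Theorem 7, use the $\epsilon_j$ from (3) instead, which are no larger by (5). In both cases the following holds with $\gamma=1$:

$$r_j\le\gamma\big(e^{4\mu\sqrt{x_j}}-1\big)\le4\gamma\mu\sqrt{x_j}\,e^{4\mu\sqrt{x_j}}.\tag{6}$$

**Sampling.** We check that (6) holds under Poisson sampling of rate $\gamma$, following the classical argument of Balle et al. [2018]. The two channels are $\mathcal A$ and $\mathcal A_\gamma=(1-\gamma)\mathcal A+\gamma\mathcal B$. Here $\mathcal A$ and $\mathcal B$ average the mechanism over samples without and with the extra record. By joint convexity, the pair $(\mathcal A,\mathcal B)$ is $\mu$-GDP.

For $\alpha\ge1$, let $\alpha'=1+\gamma(\alpha-1)$ and $\theta=1-(1-\gamma)(\alpha-1)$. Then

$$\mathcal A_\gamma-\alpha'\mathcal A=\gamma(\mathcal B-\alpha\mathcal A),\qquad\mathcal A-\alpha'\mathcal A_\gamma=\gamma(\theta\mathcal A-\alpha'\mathcal B).$$

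We have $\theta\le1$ and $\alpha'\ge\theta\alpha$. So in both directions, the sampled profile at $\ln\alpha'$ is at most $\gamma\delta_\mu(\ln\alpha)$. Lemma 5, with $\kappa=\gamma\mu$ and $\alpha=e^{3\mu\sqrt{x_j}}$, now gives (6).

**Two regimes.** Fix $p\ge1$ and put $\lambda=\gamma p\mu$.

- **(I)** If $p\mu^2\le1$ and $\lambda\le1$, let $b$ be the least index with $x_b\ge2\ln(1/\lambda)$. Then $\mu\le1$ and $x_b\le1+4\ln(1/\lambda)$.
- **(II)** If $\gamma=1$ and $\lambda>1$, let $b$ be the least index with $x_b\ge2^{12}\lambda^2$. Then $x_b\le2^{13}\lambda^2$.

When $\gamma=1$, every $p\ge1$ falls in one of these regimes. Define

$$\eta_j=e^{x_j/2p}-1,\qquad u_j=r_j\,x_j^{-1/2}e^{-x_j/8p}.$$

We have $4\mu\sqrt{x_j}\le x_j/(16p)+64$ for all $j$ in regime (I), by AM–GM. The same holds for all $j>b$ in regime (II). For these $j$, the bound (6) and the inequality $e^y-1\ge ye^{y/2}$ give

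$$u_j\le C\gamma\mu\,e^{-x_j/16p},\qquad r_j^2/\eta_j\le2p\,u_j^2.\tag{7}$$

If $\mu\le1$, then (6) gives $r_je^{-x_j/2}\le C\gamma\mu e^{-x_j/3}$. Hence, for every $i$,

$$\sum_{j>i}r_je^{-x_j/2}\le C\gamma\mu\,e^{-x_i/2}.\tag{8}$$

In regime (I), we therefore have

$$p\,|\operatorname{Tr}\tau_\omega K_b|\le C\lambda^2,\qquad\sum_{j>b}e^{-x_j/2}\le C\lambda^2,\qquad(pr_b)^3\le C\lambda^2.\tag{9}$$

The first bound uses (2), (8) and $e^{-x_b/2}\le\lambda$. The second uses $x_{b+1}=2x_b$. The third uses $pr_b\le4\lambda\sqrt{x_b}\,e^{4\sqrt{x_b}}\le C\lambda^{2/3}$.

### B.2 Moments, and the upper bound in Theorem 9

**Lemma 11.** Let $\gamma=1$. Let $T$ be given by (1), with any $a\ge0$ and with coefficients of $E_j$ in $[0,\eta_j]$. Then

$$\ln\overline{\mathbb E}[T^p]\le pa+C\lambda^2\big(1+\ln_+\tfrac1\lambda\big).$$

*Proof.* Since $I+K_b\ge0$, we have $T\ge0$. The blocks $E_j$ with $j>b$ contribute at most

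$$e^{pa}\sum_{j>b}(1+\eta_j)^pe^{-x_j}=e^{pa}\sum_{j>b}e^{-x_j/2}\le Ce^{pa}\lambda^2 .$$

In regime (II), the block $\Pi_b$ contributes at most $e^{pa}(1+r_b)^p\le e^{pa+4\lambda\sqrt{x_b}}\le e^{pa+C\lambda^2}$.

In regime (I), it contributes at most $e^{pa}\,\overline{\mathbb E}[e^{pK_b}]$. Here $\mu\le\lambda$ and $\lambda\sqrt{x_b}\le C$, so (6) gives $pr_b\le C\lambda\sqrt{x_b}\le C$. Thus $e^{pK_b}\le I+pK_b+C\lambda^2x_bI$, and (9) finishes the proof. ∎

Now take the dominating observable (1) with the $\eta_j$ above. By (7),

$$pa\le C\lambda^2\big(1+\ln_+(p/x_b)\big).$$

In regime (I), $\ln p+\ln(1/\lambda)=\ln(1/\mu)$. In regime (II), $p/x_b\le1/\mu$. So for all $p\ge1$,

$$\ln\overline{\mathbb E}[T^p]\le Cp^2\mu^2\big(1+\ln_+\tfrac1\mu\big).\tag{10}$$

Together with Theorem 4, this proves the upper bound in Theorem 9.

### B.3 The upper bound in Theorem 6

Put $\nu=k\mu^2\Lambda$. Events with $Q(S)=0$ have $P(S)=0$ by Theorem 4. We claim that if $0<Q(S)\le1/2$ and $P(S)\ge Q(S)$, then

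$$\sqrt{\ln(1/Q(S))}-\sqrt{\ln(1/P(S))}\le C\sqrt\nu.\tag{11}$$

Write $Q(S)=e^{-L}$. The claim is trivial if $L\le\nu$. Otherwise set $p=\sqrt{L/\nu}>1$, so that $L/p=\sqrt{L\nu}$ and $\lambda^2=L/(k\Lambda)$. Since $\sqrt L-\sqrt{L'}\le(L-L')/\sqrt L$ for $0\le L'\le L$, it suffices to show

$$P(S)\le\exp\big(-L+C\sqrt{L\nu}\big).\tag{12}$$

**Case $k>1/\mu$.** Theorem 4, Hölder's inequality and (10) give $P(S)\le e^{Cp\nu}Q(S)^{1-1/p}$, which is (12).

**Case $k\le1/\mu$.** Here we treat separately the scales too rare to affect $S$. Let $h\ge b$ be the least index with $x_h\ge2(L+\ln k)$. In (1), keep $\eta_j$ for $b<j\le h$, and use the coefficient $r_je^{x_j/2}$ for $j>h$. Write the resulting dominating observable as $T'+T''$, where

$$T''=\sum_{j>h}r_je^{x_j/2}E_j .$$

By (8),

$$\overline{\mathbb E}[T'']\le\zeta:=\sum_{j>h}r_je^{-x_j/2}\le\frac{C\mu e^{-L}}k .$$

The scales above $h$ also contribute exactly $\zeta$ to $a$.

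If $h>b$, then $x_h<4(L+\ln k)$, while $x_b\ge\lambda^2=L/(k\Lambda)$. Since $L\ge\ln2$ and $\Lambda=1+\ln k$, we get $h-b\le C\Lambda$. Also $\ln_+(1/\lambda)\le C\Lambda$. By (7) and Lemma 11,

$$\overline{\mathbb E}[T'^p]^{1/p}\le m:=\exp\Big(\frac{CL}{kp}+\zeta\Big).$$

The matrices $T'$ and $T''$ commute, so we measure them in a common eigenbasis. Then $t_i=t_i'+t_i''$ with both terms nonnegative, and

$$\prod_it_i\le\prod_it_i'+\sum_it_i''\prod_{l\ne i}t_l .$$

Apply Hölder's inequality to the first term and conditional first moments to the rest:

$$P(S)\le m^kQ(S)^{1-1/p}+k\zeta\,(m+\zeta)^{k-1}.$$

Since $\mu\le C\sqrt{L\nu}$, we have $k\zeta\le C\sqrt{L\nu}\,e^{-L}$ and $(m+\zeta)^k\le e^{C\sqrt{L\nu}}$. This proves (12).

**Conversion to GDP.** By the Mills ratio estimate, $(\Phi^{-1})'(u)\le C/(u\sqrt{\ln(1/u)})$ on $(0,1/2]$. Hence (11) bounds by $C\sqrt\nu$ the increase of $\Phi^{-1}$ over the part of $[Q(S),P(S)]$ below $1/2$. For the part above $1/2$, apply the same argument to the complement of $S$, with $D$ and $D'$ exchanged. By (F1), the composition is $C\sqrt\nu$-GDP. ∎

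### B.4 The upper bounds in Theorems 7 and 8

Both theorems fall in regime (I). Let $(\rho,\sigma)$ be the states released in one round, and let $U=\gamma^2\mu^2+\sum_{j\ge0}u_j^2$. We show that, for even $p$,

$$\ln\widetilde Q_p(\rho\|\sigma)\le Cp^2U.\tag{13}$$

Define $\|A\|_{p,\sigma}=\|\sigma^{1/2p}A\sigma^{1/2p}\|_p$, so that $\widetilde Q_p=\|R\|_{p,\sigma}^p$. Use Lemma 5 with coefficients $\eta_j/2$. Then $a\le4pU$ by (7), and

$$0\le R\le aI+\tfrac12(I+2K_b)+\tfrac12Y,\qquad Y=I+\sum_{j>b}\eta_jE_j.\tag{14}$$

By (F3) and (9), $\|Y\|_{p,\sigma}^p\le\operatorname{Tr}\sigma Y^p\le1+C\lambda^2$.

**Expansion of the middle term.** Since $p$ is even,

$$\|I+2K_b\|_{p,\sigma}^p=\operatorname{Tr}\big(\sigma^{1/p}(I+2K_b)\big)^p.$$

Expand this in powers of $K_b$. The constant term is $1$, and the linear term is at most $C\lambda^2$ by (9). By Hölder's inequality, the terms of degree $n$ total at most $\binom pn(2r_b)^n$ in absolute value. By (9), all degrees $n\ge3$ together contribute at most $C\lambda^2$.

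The quadratic term is

$$2p\sum_{l=1}^{p-1}w(l/p),\qquad w(\theta)=\operatorname{Tr}\sigma^\theta K_b\sigma^{1-\theta}K_b=\big\|\sigma^{\theta/2}K_b\sigma^{(1-\theta)/2}\big\|_2^2 .$$

Note that $w(\theta)=w(1-\theta)$. For $0<\theta<1$ and $j\ge1$, (F3) gives

$$\|\sigma^{\theta/2}E_j\|_{2/\theta}\le(\operatorname{Tr}\sigma E_j)^{\theta/2}\le e^{-\theta x_j/2}.$$

Write $K_b=K_0+\sum_{1\le j\le b}\Delta_j$, and apply Hölder's inequality with exponents $2/\theta$, $\infty$ and $2/(1-\theta)$ to $K_0$ and to each term of (4). For $\theta\le1/2$, this gives

$$\sqrt{w(\theta)}\le2\sum_{j\le b}r_je^{-\theta x_j/2}.$$

Next,

$$\sum_{l\ge1}e^{-l(x_i+x_j)/2p}\le\frac{2p}{x_i+x_j}\,e^{-(x_i+x_j)/4p}.$$

So the quadratic term is at most

$$Cp^2\sum_{i,j}u_iu_j\frac{\sqrt{x_ix_j}}{x_i+x_j}\le Cp^2\sum_{i,j}u_iu_j2^{-|i-j|/2}\le Cp^2U.$$

Apply monotonicity of the norm and the triangle inequality to (14), and use $(1+y)^{1/p}\le1+y/p$. We obtain $\|R\|_{p,\sigma}\le1+CpU$, which proves (13).

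**Composition.** Keep the analyst's classical outcomes in its memory. By (F2), its operations do not increase $\widetilde Q_p$. Each round multiplies the contribution of each classical branch by at most $e^{Cp^2U}$. Hence $\varrho_p\le CpU$.

For Theorem 8, (7) gives $U\le C\gamma^2\mu^2\ln p$.

For Theorem 7, the scales with $x_j\le p$ have $\mu\le\epsilon_j\le3$, so $r_j\le C\epsilon_j$. The remaining scales contribute at most $C\mu^2$ by (7). Since $S_p\ge\mu^2$, we get $U\le CS_p$. ∎

## C Proofs of the lower bounds

### C.1 One coherence per scale: Theorem 7

Work in the setting of (3), with $x_j=2^j$. Fix $1\le n\le1/\mu$, and let $J$ be the largest index with $x_J\le n$. Use the basis $|*\rangle,|0\rangle,\dots,|J\rangle$. With $\epsilon_{-1}=\mu$, define

$$s_j=e^{-14x_j},\qquad s_*=1-\sum_js_j,\qquad v_j=\tfrac1{10}\sqrt{\epsilon_j^2-\epsilon_{j-1}^2},\qquad|v\rangle=\sum_jv_j|j\rangle,$$

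$$\sigma=\operatorname{diag}(s_*,s_0,\dots,s_J),\qquad K=|*\rangle\langle v|+|v\rangle\langle*|,\qquad\rho=\sigma^{1/2}(I+K)\sigma^{1/2}.$$

Since $\epsilon_J\le3\mu\sqrt n\le3$, we have $\|K\|=\|v\|\le0.3$. So $\rho$ is a state. Let $V=\sum_jv_j^2/x_j$. Summation by parts gives

$$\tfrac1{200}(S_n-2\mu^2)\le V\le\tfrac1{100}S_n.\tag{15}$$

**Lemma 12.** The mechanism that releases $\rho$ on $D$ and $\sigma$ on $D'$ has profile at most $\delta(\cdot)$.

*Proof.* Fix $\epsilon\ge0$. Split $v=v'+v''$, where $v'$ contains the coordinates with $\epsilon_j\le\epsilon$. Split $\rho-\sigma=X'+X''$ accordingly. Then $\pm X'\le\|v'\|\sigma$, and

$$\|v'\|\le\min\{\epsilon/10,\,0.3\}\le1-e^{-\epsilon}.$$

Therefore

$$\rho-e^\epsilon\sigma\le X'',\qquad\sigma-e^\epsilon\rho\le-e^\epsilon X''.$$

If $v''=0$, both divergences vanish. Otherwise let $i$ be the first index with $v_i''\ne0$. Then $\max\{\epsilon,\mu\}<\epsilon_i\le3$, so (3) implies $\delta(\epsilon)>\frac\mu2e^{-3x_i}$. The matrix $X''$ has rank two and trace zero, and

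$$\operatorname{Tr}(\pm X'')_+\le\Big(\sum_{j\ge i}v_j^2s_j\Big)^{1/2}\le0.3\mu\Big(\sum_{j\ge i}x_je^{-14x_j}\Big)^{1/2}\le0.3\mu\,e^{-6x_i}.$$

As $e^\epsilon\le e^{3x_i}$, both divergences are less than $\delta(\epsilon)$. ∎

Take $n=p$ and expand $\widetilde Q_p=\operatorname{Tr}(\sigma^{1/p}(I+K))^p$. All matrix entries are nonnegative, so we may discard every term except those of degrees zero and two. Using $s_*\ge1/2$,

$$\widetilde Q_p\ge1+\frac p4\sum_jv_j^2\sum_{l=1}^{p-1}e^{-14x_jl/p}\ge1+cp^2V.$$

The last step holds because at least $p/(2x_j)$ values of $l$ satisfy $x_jl\le p$. If $p^2S_p\le1$, then $\ln\widetilde Q_p\ge cp^2V$. Now (F2) and (15) give $\varrho_p\ge cp(S_p-2\mu^2)$.

For the Gaussian profile, (5) gives $\epsilon_j\ge\mu\sqrt{x_j}$ for all $j$ beyond an absolute constant. Thus

$$\mu^2(\log_2n-C)\le S_n\le9\mu^2(1+\log_2n).\tag{16}$$

For small $\mu$ and $p\le\mu^{-1/2}$, the condition $p^2S_p\le1$ holds. So $\varrho_p=\Theta(p\mu^2\ln p)$ once $p$ exceeds an absolute constant. For bounded $p$, finely discretized classical Gaussian mechanisms give $\varrho_p\ge p\mu^2/2$. ∎

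### C.2 An explicit joint measurement: Theorem 6

Let $n=\lfloor\min\{k,\mu^{-1/2}\}\rfloor$. If $n$ is below an absolute constant, then $\Lambda\le C$. In that case finely discretized Gaussian mechanisms give $\mu^\star\ge\mu\sqrt k$, which suffices.

Otherwise take the pair from Appendix C.1 with $\delta=\delta_\mu$ and this $n$. By (15) and (16), $V=\Theta(\mu^2\ln n)$. Also $\ln n\ge c\Lambda$ and $n\sqrt V\le C$.

Define a unit vector $\psi$ by

$$\psi_j=\frac{v_j}{2x_j\sqrt V},\qquad\psi_*=\Big(1-\sum_j\psi_j^2\Big)^{1/2}.$$

Then $\sum_jx_j\psi_j^2=1/4$, so $\psi_*\ge\sqrt3/2$ and

$$\langle\psi|K|\psi\rangle=\psi_*\sqrt V\ge0.8\sqrt V.$$

Call $\ln(1/s_a)$ the *energy* of the symbol $a$. Under the probabilities $\psi_a^2$, the mean energy is at most $4$. No symbol has energy above $14n$.

Put $L=22n$. Obtain $\varphi$ from $\psi^{\otimes n}$ by zeroing the coordinates of all strings with total energy above $L$. Test $n$ copies by projecting onto $(\sigma^{\otimes n})^{-1/2}\varphi$. The acceptance probabilities $P_0$ under $\rho^{\otimes n}$ and $Q_0$ under $\sigma^{\otimes n}$ satisfy

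$$Q_0=\frac{\|\varphi\|^2}{\|(\sigma^{\otimes n})^{-1/2}\varphi\|^2}\ge e^{-L},\qquad\frac{P_0}{Q_0}=\frac{\langle\varphi|(I+K)^{\otimes n}|\varphi\rangle}{\|\varphi\|^2}\ge1+\sum_{i=1}^n\langle\varphi|K^{(i)}|\varphi\rangle .$$

Here $K^{(i)}$ acts on copy $i$. We used $\|\varphi\|\le1$ and the nonnegativity of all entries.

By Markov's inequality, the other $n-1$ symbols have total energy at most $8n$ with probability at least $1/2$. On this event, every value of the $i$-th symbol survives the truncation. Thus $\langle\varphi|K^{(i)}|\varphi\rangle\ge0.4\sqrt V$, and

$$\ln\frac{P_0}{Q_0}\ge\ell:=\ln\big(1+0.4n\sqrt V\big)\ge cn\sqrt V.$$

Run this test on $\lfloor k/n\rfloor$ disjoint blocks, and take $p=2L/\ell>1$. Each block contributes at least $p\ell-L=L$ to $(p-1)\mathcal D_p$. If the composition is $\mu'$-GDP, then (F1) gives $p^2\mu'^2/2\ge\lfloor k/n\rfloor L$. Hence

$$\mu'^2\ge\Big\lfloor\frac kn\Big\rfloor\frac{\ell^2}{2L}\ge ckV\ge ck\mu^2\Lambda.\qquad∎$$

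### C.3 Queries in superposition: Theorem 9 and Corollary 10

**Lemma 13.** Let $n$ exceed an absolute constant, and suppose $\mu\sqrt{n\ln n}\le1$. There is a $\mu$-GDP one-qubit mechanism from which $n$ quantum queries produce a bit with the following property. The bit is uniform under $D'$, and under $D$ its probabilities are $1/2\pm\beta$, with $\beta=\Theta(\mu\sqrt{n\ln n})$.

*Proof.* Put $s=1/n$, $r=\frac\mu4\sqrt{\ln n}$ and $Z=\operatorname{diag}(1,-1)$. Define

$$\mathcal N(\omega)=(1-s)\omega+sZ\omega Z,\qquad\mathcal M(\omega)=\mathcal N(\omega)+\mathrm i\,r\sqrt{s(1-s)}\,(\omega Z-Z\omega).$$

Relative to the Kraus operators $\sqrt{1-s}\,I$ and $\sqrt s\,Z$, the coefficient matrix of $\mathcal M$ has eigenvalues $1\pm r$. So $\mathcal M$ is a channel, and $(1-r)\mathcal N\le\mathcal M\le(1+r)\mathcal N$ in the CP order. The profile therefore vanishes for $\epsilon\ge2r$.

For $0\le\epsilon\le2r$, the profile is at most the trace distance, which is at most $r\sqrt s=\mu n^{-1/2+o(1)}$. By (5), $\delta_\mu(2r)\ge\mu n^{-1/8-o(1)}$. So the mechanism is $\mu$-GDP for large $n$.

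The analyst passes $(|0\rangle+|1\rangle)/\sqrt2$ through the mechanism $n$ times and measures the Pauli observable $Y$. Each use of $\mathcal N$ multiplies the upper off-diagonal entry by the real number $1-2s$, so the bit is uniform under $D'$. Each use of $\mathcal M$ multiplies that entry by

$$z=1-2s-2\mathrm i\,r\sqrt{s(1-s)}.$$

We have $c\le|z|^n\le1$ and $n|\arg z|=(2+o(1))r\sqrt n$, with $r\sqrt n\le1/4$. Thus $\beta=|\operatorname{Im}z^n|/2=\Theta(r\sqrt n)$. ∎

**The lower bound in Theorem 9.** Take $n=\lfloor1/(p\mu)\rfloor\ge\lfloor\mu^{-1/2}\rfloor$. Then $p\mu\sqrt{n\ln n}\le1$, so Lemma 13 applies and $p\beta\le C$. The resulting bit satisfies

$$(p-1)\mathcal D_p=\ln\frac{(1+2\beta)^p+(1-2\beta)^p}2\ge\ln\big(1+2p(p-1)\beta^2\big)\ge cp^2\beta^2.$$

Dividing by $n(p-1)$ gives $\varrho_p\ge cp\mu^2\ln(1/\mu)$. ∎

**Proof of Corollary 10.** For the first part, suppose $k\ge4$ and $L\le k$. Let $p$ be the largest even integer at most $\max\{2,\sqrt{L/\ln L}\}$. Then $p\le\sqrt k$, so Theorem 7 and (16) give $\mathcal D_p\le Cp\ln p$. A bound on $\mathcal D_p$ implies $(\mathcal D_p+L/(p-1),e^{-L})$-DP [Mironov, 2017], which proves the claim in this range.

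If $k<4$ or $L>k$, Theorem 6 gives $\mu'$-GDP with $\mu'^2\le C\ln L$. Then $\epsilon=\mu'^2/2+\mu'\sqrt{2L}$ suffices.

For the second part, apply Lemma 13 with $n=\lfloor\sqrt k\rfloor$ and repeat the experiment $\lfloor k/n\rfloor$ times. Each bit has Bhattacharyya coefficient at most $e^{-c\beta^2}$. Therefore

$$1-\mathrm{TV}(P,Q)\le e^{-c\beta^2\lfloor k/n\rfloor}\le e^{-ck\mu^2\ln n}\le k^{-c}.\qquad∎$$
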